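# A Square-Root Law for Communication Rounds in Collaborative Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Collaborative Pure Exploration in Kernel Bandit (CoPE-KB), $V$ agents solve related best arm identification tasks and minimize their total number of samples. Du, Chen, Kuroki and Huang attain a near-optimal sample complexity with $O(\log\Delta_{\min}^{-1})$ communication rounds. We determine how far this number of rounds can be reduced when the agents share an arm set and the task kernel has unit diagonal. The answer depends on the rank $r$ of the task kernel. Allow a sample overhead $C$ that is at least polylogarithmic, and let $L=\log_C\Delta_{\min}^{-1}$. For every fixed arm kernel, the worst-case number of rounds is $\Theta(1)$ for $r=1$, $\Theta(\log L)$ for $r=2$, and $\Theta(\min\{L,\sqrt{rL}\})$ for $r\ge3$. The lower bounds hold for locally adaptive agents with unlimited messages, and come from a multiscale arrangement of hyperplanes. The matching algorithm lets a few agents simulate neighboring tasks without communicating.

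## 1 Introduction

In pure exploration, a learner samples noisy arms until she can name the best one. In its collaborative version (Hillel et al., 2013; Tao et al., 2019), several agents share this work, and each exchange of information is a cost. CoPE-KB (Du et al., 2023) gives every agent her own task, relates the tasks through a kernel matrix $K_{\mathcal Z}$, and charges the total number of samples. The algorithm $\mathtt{CoKernelFC}$ of Du et al. uses $\tilde O(\rho^*)$ samples in total, where $\rho^*$ is the hardness of the instance, and $O(\log\Delta_{\min}^{-1})$ communication rounds.

Their sample bound improves as $\mathtt{rank}(K_{\mathcal Z})$ decreases, but their round bound does not. The classical lower bound of Tao et al. (2019) cannot justify this, because it charges the busiest agent. When the total is charged and the tasks are identical, one agent can do all the work and broadcast once. We therefore ask how many rounds are needed when the tasks are related but different.

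The table gives the answer for a fixed arm set, $V=\lceil1/\Delta\rceil$ agents, gaps at least $\Delta$, and a sufficiently large polylogarithmic sample overhead.

| $r=\mathtt{rank}(K_{\mathcal Z})$ | Optimal number of rounds |
|---|---|
| $1$ | $\Theta(1)$ |
| $2$ | $\Theta(\log\log\Delta^{-1})$ |
| $3\le r\le \log\Delta^{-1}/\log\log\Delta^{-1}$ | $\Theta\big(\sqrt{r\log\Delta^{-1}/\log\log\Delta^{-1}}\big)$ |

Thus the bound of Du et al. is optimal up to a $\log\log$ factor once the rank is logarithmic. At any constant rank $r\ge3$ it can be improved to about its square root, and no further.

The challenge for the lower bound is that every agent observes her own gaps. An agent with a hard task can simply keep sampling, and her samples also inform her about similar tasks. What restrains her is the risk that many other agents are doing the same redundant work. We must make this risk recur at many scales while using only $r$ dimensions.

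Our contributions are as follows.

- We construct task kernels that force the numbers of rounds in the table, for every arm kernel (Theorem 1).
- We design an algorithm $\mathtt{ScoutFC}$ that attains them (Theorem 2 and Corollary 1). With constant parameters it keeps the sample bound of $\mathtt{CoKernelFC}$, and uses $O(\sqrt{\log\Delta_{\min}^{-1}})$ rounds for fixed arms, rank and confidence.
- We obtain a bound of $O(1+\log_C V)$ rounds, which does not grow as the gaps shrink, and show that it is also tight.

All proofs are in the appendix.

## 2 Related Work

**Collaborative Pure Exploration.** For a single task, Hillel et al. (2013) use $O(\log\Delta_{\min}^{-1})$ rounds, and Tao et al. (2019) prove this nearly optimal for parallel running time. We borrow two ideas from the latter. Easier instances limit what an algorithm can do on a harder one, and the change of measure must avoid errors that add up over agents. Karpov and Zhang (2024) prove fixed-budget round lower bounds for heterogeneous agents by hiding digits at many scales. Their target is an average of local means that no single agent observes. Réda et al. (2022) charge total samples in a weighted model and use $O(\log\Delta_{\min}^{-1})$ rounds. An early abstract of Du et al. (2023) announced lower bounds, but the final paper contains only upper bounds. We know of no earlier round bound that depends on the task rank.

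**Batched, Linear and Kernel Bandits.** Tuynman and Degenne (2025) prove nearly logarithmic lower bounds on the number of batches. Jin et al. (2025) use fewer batches on favorable instances. A batched learner cannot adapt between synchronizations, so these lower bounds do not apply to our agents. Product kernels over tasks and arms appear in Krause and Ong (2011). Our estimation and elimination steps are those of Soare et al. (2014) and Fiez et al. (2019), which Du et al. also use.

## 3 CoPE-KB with a Common Arm Set

**Agents and Rewards.** Each agent $v\in[V]$ has the same set $\mathcal X$ of $n\ge2$ arms. Pulling $x$ returns $f_v(x)\in[-\frac12,\frac12]$ plus independent $1$-sub-Gaussian noise. Her best arm $x_{v,*}$ is unique. We write $\Delta_v$ for its gap to the second best arm, and $\Delta_{\min}=\min_v\Delta_v$.

**Multi-Task Kernel Composition.** The kernel is a known product of a task kernel and an arm kernel. In feature form,
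$$f_v(x)=(\psi_v\otimes\phi(x))^\top\theta^*,\qquad K_{\mathcal Z}=[\psi_u^\top\psi_v]_{u,v\in[V]} .$$
We assume that the arm features $\phi(x)$ are distinct and that $\|\psi_v\|=1$. The $\psi_v$ span $\mathbb R^r$, where $r=\mathtt{rank}(K_{\mathcal Z})$. The product features span a space of dimension $d\le rn$. This is a special case of CoPE-KB, so our lower bounds hold for the general model.

**Communication.** We use the protocol of Tao et al. (2019). In a *period*, each agent samples adaptively, using her own observations and earlier messages, until she decides to wait. When all agents are waiting, a communication round takes place and a new period begins. Shared randomness is allowed. The lower bounds permit arbitrary messages, while our algorithm sends $O(n)$ numbers per message.

**Objectives.** For a distribution $\lambda$ on $[V]\times\mathcal X$, let $A(\lambda)$ be the second moment matrix of $\psi_v\otimes\phi(x)$. Put $\|y\|^2_{A^{-1}}=\sup_w (y^\top w)^2/(w^\top Aw)$, with $0/0=0$. The hardness is
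$$\rho^*=\min_\lambda\max_{v,\;x\ne x_{v,*}}\frac{\|\psi_v\otimes(\phi(x_{v,*})-\phi(x))\|^2_{A(\lambda)^{-1}}}{(f_v(x_{v,*})-f_v(x))^2}.$$
This is $\rho^*(\xi)$ of Du et al. at regularization $\xi=0$, the value that meets their condition on $\xi$ for all gaps. Since $\rho^*(\xi)\le\rho^*$, our lower bounds cover every $\xi$.

Fix the kernels and $\Delta\in(0,\frac12)$. Consider an algorithm that returns all best arms with probability at least $1-\delta$ whenever $\Delta_{\min}\ge\Delta$, and let $S_{\rm tot}$ be its total number of samples. We call it

- *$C$-efficient in expectation* if $\mathbb E S_{\rm tot}\le C\rho^*$ on all these instances;
- *$C$-efficient in probability* if $\Pr[S_{\rm tot}\le C\rho^*]\ge1-\delta$ on all these instances.

For fixed $d$, $\mathtt{CoKernelFC}$ is $C$-efficient in probability with $C$ polylogarithmic in $nV/(\delta\Delta)$. We write
$$L=\log_C\Delta^{-1},\qquad W=\log_CV,\qquad H_r(L)=\begin{cases}0,&r=1,\\ \log_2(1+L),&r=2,\\ \min\{L,\sqrt{rL}\},&r\ge3.\end{cases}$$

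## 4 Lower Bound for Fixed-Confidence CoPE-KB

### 4.1 Sawtooth Instances

We represent an instance by a point $(t,y)\in\mathbb R^m\times\mathbb R$, and an agent $u$ by an affine function $G_u$ on $\mathbb R^m$. Fix $\zeta$ with $\|\zeta\|\le\frac12$ such that $g(x)=\phi(x)^\top\zeta$ takes distinct values in $[-\frac12,\frac12]$. A small generic $\zeta$ will do. Let $\gamma$ be the least distance between two of these values. Set
$$\theta(t,y)=(y,t,1)\otimes\zeta,\qquad \psi_u=\frac{(1,-\nabla G_u,-G_u(0))}{\nu_u},$$
where $\nu_u$ normalizes $\psi_u$. Then
$$f_u(x)=\frac{y-G_u(t)}{\nu_u}\,g(x).\tag{1}$$
The noise is standard Gaussian. Agent $u$ must decide on which side of her hyperplane the point lies.

**Scales.** Let $K$ be a large integer. We divide the *levels* $1,\dots,M$ into $m$ blocks of consecutive levels. Level $j$ uses coordinate $c(j)$ of $t$, where $c(j)$ is the index of its block. It has a cell length $\ell_j$, a slope $\alpha_j$ and a height $h_j$. Starting from $h_0=1$, define
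$$\alpha_j=\begin{cases}K^{-4},&j\text{ opens a block},\\ h_{j-1}/(K\ell_{j-1}),&\text{otherwise},\end{cases}\qquad h_j=\frac{\alpha_jh_{j-1}}{K^3}.$$
We use two versions.

- **Version A**, for $r\ge3$: there are $m$ blocks of $q$ levels, and $\ell_j=h_{j-1}$.
- **Version B**, for $r=2$: there is one block, and $\ell_j=1$.

Let $\Omega$ be the box whose $c$-th side is $[0,\ell_j)$, where $j$ opens block $c$. Let $e_j(t)=\ell_j\lfloor t_{c(j)}/\ell_j\rfloor$ be the left end of the level-$j$ cell of $t$. All lengths are powers of $K$, so the cells of a block are nested.

**Agents.** Let $\mathcal D=\{1+\frac{i}{4K}:i\in[K]\}$. An agent $u$ consists of digits $(u_1,\dots,u_M)\in\mathcal D^M$ and an anchor $\tau\in\Omega$. Each coordinate of $\tau$ is the left end of a finest cell of its block. We include all such agents. For $s\in\mathcal D^M$, define
$$G_u(t)=\sum_{i=1}^M\alpha_iu_i\big(t_{c(i)}-e_i(\tau)+\ell_i\big),\qquad F_j(t)=\sum_{i=1}^j\alpha_is_i\big(t_{c(i)}-e_i(t)+\ell_i\big).$$
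Thus $F_M$ is a sum of sawtooth waves, in the manner of Takagi (1903), and the agents are its possible affine pieces. The task rank is at most $m+2$ in Version A. It is at most $2$ in Version B, where every $G_u$ is a multiple of $1+t$.

### 4.2 Decoys and Masking

A *level-$j$ decoy* is an instance $\theta(t,F_j(t)\pm h_j)$ with $t\in\Omega$. It is far from all hyperplanes, so an efficient algorithm spends at most about $h_j^{-2}$ samples on it. The *hard instance* is $\theta(t,F_M(t)+h_M)$ with random $s$ and $t$.

Suppose that about $h_{j-1}^{-2}$ samples have been taken on the hard instance. The level-$(j-1)$ decoys allow only a few agents to continue much further in the current period. They are unlikely to have the right digit $u_j=s_j$.

An agent with $u_j\ne s_j$ has a different slope from $F_j$. For her, a move of height $h_j$ away from the graph looks exactly like a small change of $t$. She therefore cannot rule out a level-$j$ decoy, however long she samples, and must stop soon.

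Each reuse of a coordinate requires a smaller slope, which masks a smaller height. A block of $q$ levels consequently consumes $\Theta(q^2)$ powers of $K$. We obtain $M=mq$ levels from $L\approx mq^2$, which gives the square root.

### 4.3 The Round Lower Bound

**Theorem 1 (Fixed-Confidence Lower Bound).** *There is a universal $c_0>0$ with the following property. Fix an arm set and an arm kernel, and let $C_0=600n/\gamma^2$. Let $r,V\ge2$, $\delta\le\frac1{10}$ and $C\ge C_0\log\Delta^{-1}$, and put*
$$\Lambda=\begin{cases}\min\{W,H_2(L)\},&r=2,\\ H_r(\min\{L,W\}),&r\ge3.\end{cases}$$
*There is a unit-diagonal task kernel on $V$ agents, of rank at most $r$, for which the following holds. Every algorithm that is $C$-efficient in expectation uses at least $c_0\Lambda-2$ communication rounds with probability at least $2/3$, on some instance with $\Delta_{\min}\ge\Delta$ and $\|\theta^*\|\le1$. If $\delta\le V^{-2}$, the same holds for algorithms that are $C$-efficient in probability.*

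**Remark 1.** The algorithm may know $\Delta$. Taking $\delta=V^{-2}$ in place of a constant changes the sample bound of $\mathtt{CoKernelFC}$ only by a constant factor, since that bound depends on $\log(nV/\delta)$.

## 5 Upper Bound for Fixed-Confidence CoPE-KB

### 5.1 Algorithm $\mathtt{ScoutFC}$

Fix an integer $b\ge8$, and let $\varepsilon_i=b^{-i}$. The agents maintain a level $i$ and candidate sets $\mathcal B_v\subseteq\mathcal X$. Task $v$ is *live* if $|\mathcal B_v|\ge2$. We use two standard operations.

- *Estimating* a set of linear functions of $\theta^*$ means sampling a rounded optimal design and applying least squares (Lemma 8). Doing so jointly takes one round, in which agents broadcast their average outcomes.
- *Pruning at level $i$* removes $x\in\mathcal B_v$ if the estimate of $f_v(x')-f_v(x)$ is at least $\varepsilon_i/2$ for some $x'\in\mathcal B_v$.

The new step partitions the tasks into groups, each with a *head*. Write $\bar v$ for the head of the group of $v$. If $\psi_v$ is within $b^{-J}$ of $\psi_{\bar v}$, the correction $f_v-f_{\bar v}$ can be estimated $J$ levels ahead at the cost of the current level. The head can then act as a *scout*, advancing her whole group by $J$ levels on her own. If the scouted groups finish earlier, they serve as random pivots, as in Hoare (1961), and most other groups finish by then too.

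To define the groups, use Lemma 7 to choose a distribution $\pi$ on tasks such that
$$\|\psi_v\|_*:=\|\psi_v\|_{A_{\mathcal Z}^{-1}}\le\sqrt r\quad\text{for all }v,\qquad A_{\mathcal Z}=\sum_v\pi_v\psi_v\psi_v^\top.$$
The partition $\mathcal P_J$ takes a maximal $b^{-J}$-separated set of tasks in $\|\cdot\|_*$ as heads, and assigns each task to a nearest head. A *schedule* specifies $J$, the partition, and the number $p$ of scouts.

- **(a)** $p=b^2$ and $J=\infty$. Groups consist of tasks with equal $\psi_v$, so all corrections are zero.
- **(b)** $p=b^2$, with partition $\mathcal P_J$. Here $J$ is the least of $J_0,2J_0,4J_0,\dots$ with $rJ^2>i$, where $J_0=\lceil\log_b(3\sqrt r)\rceil$.
- **(c)** For $r=2$ only: $p=25n^2$, with partition $\mathcal P_J$. Start with $J=1$. Double $J$ after a jump (defined below), and otherwise reset it to $1$.

For a set $D$ of arm differences $\phi(x)-\phi(x')$, let $\omega_{\mathcal X}(D)=\min_{\lambda}\max_{y\in D}\|y\|^2_{A_{\mathcal X}(\lambda)^{-1}}$. Here $\lambda$ is a distribution on $\mathcal X$ and $A_{\mathcal X}(\lambda)=\sum_x\lambda_x\phi(x)\phi(x)^\top$. Let $\omega_0$ be the least value of $\omega_{\mathcal X}$ on a single nonzero difference, and let $\kappa\omega_0$ be its value on all differences. For example, $\kappa=n/2$ for independent arms. Put $\Gamma=1+\lceil\log_b(r\kappa)\rceil$.

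> **Algorithm 1: $\mathtt{ScoutFC}$.** Set $i=0$ and $\mathcal B_v=\mathcal X$ for all $v$. While some task is live, run the following *phase*.
>
> 1. Take $J$ and the partition from the schedule. Among the groups containing a live task, choose $p$ uniformly without replacement, or all if there are fewer.
> 2. Jointly estimate $(f_v-f_{\bar v})(x)-(f_v-f_{\bar v})(x')$, for all $v$ and $x,x'\in\mathcal B_v$, to accuracy $\varepsilon_{i+J}/6$. Skip this step in schedule (a).
> 3. Each chosen head copies the candidate sets of her group. For $i'=i+1,\dots,i+J$, she estimates $f_{\bar v}(x)-f_{\bar v}(x')$ on all pairs within a copied set to accuracy $\varepsilon_{i'}/6$, using only her own pulls. She adds the corrections and prunes the copies at level $i'$. She stops early if no copy is live.
> 4. Each chosen head broadcasts the last level, at least $i$, at which a copy was live. Let $i^*$ be the largest report plus $2$. The phase is a *jump* if some report equals $i+J$.
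> 5. For $i'=\max\{i+1,i^*-\Gamma\},\dots,i^*$, jointly estimate the reward differences within all $\mathcal B_v$ to accuracy $\varepsilon_{i'}/3$, and prune at level $i'$. Then set $i=i^*$.
>
> Return the remaining arms. Each estimation uses fresh samples and has failure probability $\delta/(4(p+2)i'^2)$, with $i'=i+1$ in Step 2.

### 5.2 Theoretical Performance of $\mathtt{ScoutFC}$

The algorithm needs no knowledge of the gaps. Let $L_b=\log_b\Delta_{\min}^{-1}$.

**Theorem 2 (Fixed-Confidence Upper Bound).** *With probability at least $1-\delta$, $\mathtt{ScoutFC}$ returns all best arms, uses*
$$S_{\rm tot}=O\Big(p\,(1+L_b)\Big(b^2\rho^*\log\frac{nVp(2+L_b)}{\delta}+d\Big)\Big)$$
*samples, and uses $O(\min\{1+L_b,\ \Gamma P\})$ communication rounds, where*
$$P=\begin{cases}1+\log_bV+b^{-1}\log\delta^{-1}&\text{for schedule (a)},\\ rJ_0+\sqrt{rL_b}+b^{-1}\log\delta^{-1}&\text{for schedule (b)},\\ n^2\log(2+L_b)&\text{for schedule (c)}.\end{cases}$$
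*If $r=1$, schedule (a) has $P=1$.*

**Remark 2.** For $b=8$, schedules (a) and (b) have the sample bound of Du et al. (2023, Theorem 1) at $\xi=0$, up to a constant. The saving in rounds thus requires no larger sample overhead.

**Interpretation.** Let $R^*$ be the least $R\ge1$ with the following property. For every unit-diagonal task kernel on $V$ agents of rank at most $r$, some algorithm is $C$-efficient in expectation and, on each instance with $\Delta_{\min}\ge\Delta$, uses at most $R$ rounds with probability at least $1/2$.

**Corollary 1.** *Fix an arm set and an arm kernel, and allow constants to depend on them. Let $V\ge2$, $\delta\le\frac1{10}$ and $C\ge C_1\big(r\log\frac{V}{\delta\Delta}\big)^{10}$ for a large constant $C_1$. Then $R^*=O(1+\min\{W,H_r(L)\})$. Moreover,*
$$R^*=\Theta\big(1+\min\{W,\ H_r(L)\}\big)$$
*if $r\le2$, or $V\ge1/\Delta$, or $r\ge\min\{L,W\}$. For $\delta\le V^{-2}$, the same holds with efficiency in probability.*

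## 6 Conclusion

With a common arm set and a unit-diagonal task kernel, the task rank determines how the round complexity of CoPE-KB grows with the inverse gap. The growth is constant at rank one, doubly logarithmic at rank two, and roughly the square root of a logarithm at each larger constant rank.

Three questions remain open. Our bounds need not match when $3\le r<W<L$. We have not optimized the dependence on the arm kernel. For guarantees that hold only in probability, our lower bound requires $\delta\le V^{-2}$.

## References

- Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming* 186, 2021.
- Y. Du, W. Chen, Y. Kuroki and L. Huang. Collaborative pure exploration in kernel bandit. *ICLR*, 2023. arXiv:2110.15771.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
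- E. Hillel, Z. Karnin, T. Koren, R. Lempel and O. Somekh. Distributed exploration in multi-armed bandits. *NeurIPS*, 2013.
- C. A. R. Hoare. Algorithm 65: Find. *Communications of the ACM* 4, 1961.
- T. Jin, Q. Zhang and D. Zhou. Breaking the $\log(1/\Delta_2)$ barrier: better batched best arm identification with adaptive grids. *ICLR*, 2025. arXiv:2501.17370.
- N. Karpov and Q. Zhang. Parallel best arm identification in heterogeneous environments. *SPAA*, 2024. arXiv:2207.08015.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 1960.
- A. Krause and C. S. Ong. Contextual Gaussian process bandit optimization. *NeurIPS*, 2011.
- C. Réda, S. Vakili and E. Kaufmann. Near-optimal collaborative learning in bandits. *NeurIPS*, 2022. arXiv:2206.00121.
- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
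- T. Takagi. A simple example of the continuous function without derivative. *Proceedings of the Physico-Mathematical Society of Japan* 1, 1903.
- C. Tao, Q. Zhang and Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019. arXiv:1904.03293.
- A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

# Appendix

## A Proofs for the Lower Bound

We take $K=\lceil C\rceil^5$ and assume $1\le M\le\log\Delta^{-1}$. Then $C\ge800$, $M\le C/C_0$ and $K\ge4/\gamma$. If the construction has fewer than $V$ agents, we duplicate agents. In both versions, the definitions give
$$\ell_j\ge h_{j-1},\qquad \alpha_j\ell_j\ge K^3h_j,\qquad h_j\le K^{-7}h_{j-1},\qquad \alpha_{j+1}\le K^{-4}\alpha_j\ \text{ within a block}.\tag{2}$$
On $\Omega$, every summand of $G_u$ or $F_j$ has absolute value at most $3K^{-4}$, and every partial derivative of $G_u$ is at most $2K^{-4}$. Hence $1\le\nu_u\le2$, and every decoy has rewards in $[-\frac12,\frac12]$. Since $\|t\|^2\le2$, every decoy also has $\|\theta\|\le1$.

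### A.1 Geometry of the Construction

Let $D_j(t)=F_M(t)+h_M-F_j(t)$.

**Lemma 1 (Separation).** *For all $s$, $t\in\Omega$, $j\in[M]$ and agents $u$,*
$$|F_j(t)\pm h_j-G_u(t)|\ge h_j/2.$$
*Moreover, $0\le D_j(t)\le h_j$ for $j<M$.*

*Proof.* Let $u$ have anchor $\tau$, and let $k_i=(e_i(t)-e_i(\tau))/\ell_i\in\mathbb Z$. We first bound the summand of $G_u(t)$ at a level $i'>i$.

If $i'$ is in the block of $i$, then $|t_{c(i')}-e_{i'}(\tau)+\ell_{i'}|\le(|k_i|+2)\ell_i$. Also $\alpha_{i'}\ell_i\le K^{-(i'-i)}h_i$, by (2) and $\alpha_{i+1}\ell_i=h_i/K$.

If $i'$ is in a later block opened by level $f$, we are in Version A. The same factor is then at most $2\ell_f=2h_{f-1}$, and $\alpha_{i'}h_{f-1}\le K^{-(i'-i)}h_i$.

Digits are at most $5/4$. Summing over $i'$ gives
$$\sum_{i'>i}\big|\alpha_{i'}u_{i'}(t_{c(i')}-e_{i'}(\tau)+\ell_{i'})\big|\le 2(|k_i|+2)h_i/K.\tag{3}$$
The agent with digits $s$ whose anchor lies in the cells of $t$ has $G_u(t)=F_M(t)$ and all $k_i=0$. Therefore $0\le F_j(t)-F_i(t)\le4h_i/K$ for $i\le j$. This proves the claim about $D_j$.

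Suppose that $u_i=s_i$ and $k_i=0$ for all $i\le j$. Then (3) gives $|G_u(t)-F_j(t)|\le4h_j/K$, and the first claim follows.

Otherwise, let $i\le j$ be the first level at which this fails. Earlier summands cancel. The level-$i$ summands differ by $\alpha_i\ell_i|u_i(z+k_i)-s_iz|$ for some $z\in[1,2)$. The last factor is at least $1/(4K)$ if $k_i=0$, and at least $|k_i|-\frac12$ otherwise. In both cases it is at least $(|k_i|+2)/(8K)$. By (2) and (3),
$$|F_j(t)\pm h_j-G_u(t)|\ge(|k_i|+2)h_i\Big(\frac{K^2}8-\frac2K\Big)-\frac{4h_i}K-h_j\ge h_j.\qquad\blacksquare$$

Let $\Omega^\circ$ be the set of $t\in\Omega$ such that, for every $i$, $t_{c(i)}$ is at distance at least $\ell_i/K$ from $\ell_i\mathbb Z$. Its volume is at least $(1-2M/K)|\Omega|\ge|\Omega|/2$.

**Lemma 2 (Masking).** *Fix $s$, a level $j<M$, and an agent $u$ with $u_j\ne s_j$. There are maps $t\mapsto t^\pm$ from $\Omega^\circ$ to $\Omega$ such that the decoys $\theta^\pm=\theta(t^\pm,F_j(t^\pm)\pm h_j)$ satisfy the following.*

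1. *The instance $\theta(t,F_M(t)+h_M)$ lies on the segment $[\theta^-,\theta^+]$.*
2. *Agent $u$ has the same mean rewards under $\theta^+$ and $\theta^-$. All other mean rewards differ by at most $h_{j-1}$.*
3. *If $t$ is uniform on $\Omega^\circ$, each of $t^+$ and $t^-$ has density at most $4/|\Omega|$.*

*Proof.* Freeze all coordinates except $c=c(j)$. On each level-$j$ cell, $F_j-G_u$ is affine in $t_c$ with slope
$$\sigma=\sum_{i\le j,\ c(i)=c}\alpha_i(s_i-u_i)-\sum_{i>j,\ c(i)=c}\alpha_iu_i.$$
Let $i\le j$ be the first level of this block with $u_i\ne s_i$. By (2),
$$|\sigma|\ge\frac{\alpha_i}{4K}-\frac{2\alpha_i}{K^4}\ge\frac{\alpha_j}{5K}.$$
Define $t^\pm$ by changing coordinate $c$ to
$$t^\pm_c=t_c+\frac{D_j(t)\mp h_j}{\sigma}.$$
The displacement is at most $2h_j/|\sigma|\le10h_{j-1}/K^2<\ell_j/K$. So $t^\pm$ stays in the level-$j$ cell of $t$, and
$$F_j(t^\pm)\pm h_j-G_u(t^\pm)=F_M(t)+h_M-G_u(t).$$
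The three points therefore lie on one line $y-G_u(t)=\text{const}$ in the $(t_c,y)$ plane. The two displacements have opposite signs by Lemma 1, which proves (1) of the lemma. The line has slope at most $1$ and $|t_c^+-t_c^-|\le10h_{j-1}/K^2$. So the endpoints are within Euclidean distance $h_{j-1}$, which proves (2) of the lemma.

For the density, let $t,t'\in\Omega^\circ$ differ only in coordinate $c$ and share a level-$j$ cell. Consider the summand of $F_M$ at a level $i>j$ of this block. If $t$ and $t'$ share a level-$i$ cell, it changes by at most $\frac54\alpha_i|t_c-t'_c|$. Otherwise it changes by at most $\frac54\alpha_i\ell_i$, while $|t_c-t'_c|\ge2\ell_i/K$. In either case the change is at most $K\alpha_i|t_c-t'_c|$. Hence
$$|D_j(t)-D_j(t')|\le2K^{-3}\alpha_j|t_c-t_c'|\le\tfrac12|\sigma|\,|t_c-t'_c|.$$
Thus $t_c\mapsto t_c^\pm$ is injective on each cell and has a $2$-Lipschitz inverse there. Distinct cells have disjoint images. By Fubini's theorem, the preimage of a set has at most twice its volume. Since $|\Omega^\circ|\ge|\Omega|/2$, the density bound follows. $\blacksquare$

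### A.2 Progress in One Period

Assume that $\gamma h_M/4\ge\Delta$, and fix an algorithm as in Theorem 1. By Eq. (1) and Lemma 1, a level-$j$ decoy has $\Delta_{\min}\ge\gamma h_j/4\ge\Delta$. Since $d\le3Mn$, Lemma 7 gives
$$\rho^*\le\frac{4d}{\Delta_{\min}^2}\le\frac{192Mn}{\gamma^2h_j^2}\le\frac{C}{h_j^2}.$$
Let $N_u$ be any count of samples taken by agent $u$. For every level-$j$ decoy $\theta$ and every $z>0$,
$$\sum_u\mathbb E_\theta\min\{N_u,z\}\le \frac{C^2}{h_j^2}+\frac zK.\tag{4}$$
For efficiency in expectation this is immediate. For efficiency in probability, the failure event contributes at most $\delta Vz\le z/V\le z/K$.

Draw $s\in\mathcal D^M$ and $t\in\Omega^\circ$ uniformly and independently, and run the algorithm on $\theta_{s,t}=\theta(t,F_M(t)+h_M)$. Order the samples by period, then by agent, and then by time. This is a valid sequential simulation, because agents do not interact within a period. Let $T_j=h_{j-1}^{-2}$.

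**Lemma 3.** *For $2\le j\le M-2$, the probability that samples number $T_j$ and $T_{j+2}$ exist and belong to the same period is at most $40C^2/K$.*

*Proof.* Let $N_u$ count the samples of agent $u$ that come after sample $T_j$ and in the same period. Set $N_u=0$ if sample $T_j$ does not exist. Then $\min\{N_u,z\}$ is determined by the random seeds, the first $T_j$ samples, and at most $\lceil z\rceil$ further samples of $u$ alone.

*Agents with $u_j=s_j$.* Take $z_1=T_j$. By Lemma 1, $\theta_{s,t}$ lies between the decoys $\bar\theta^\pm=\theta(t,F_{j-1}(t)\pm h_{j-1})$. Their mean rewards differ by at most $h_{j-1}$, and at most $2T_j$ samples are involved. Lemma 9 gives
$$\mathbb E_{\theta_{s,t}}\min\{N_u,z_1\}\le2\sum_\pm\mathbb E_{\bar\theta^\pm}\min\{N_u,z_1\}.$$
The right side does not depend on $s_j$, and $\Pr[s_j=u_j]=1/K$. Summing over $u$ and applying (4) at level $j-1$,
$$\mathbb E\sum_{u:\,u_j=s_j}\min\{N_u,z_1\}\le\frac{8C^2z_1}{K}.$$
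By Markov's inequality, $\sum_{u:u_j=s_j}N_u<z_1$ except with probability $8C^2/K$.

*Agents with $u_j\ne s_j$.* Take $z_2=KC^2/h_j^2$ and fix $s$. Apply Lemma 9 to the decoys of Lemma 2. The first $T_j$ samples contribute at most $1$ to the sum of squared mean differences, and the further samples of $u$ contribute nothing. Averaging over $t$ and using the density bound,
$$\mathbb E_{t}\,\mathbb E_{\theta_{s,t}}\min\{N_u,z_2\}\le8\sum_\pm\frac1{|\Omega|}\int_\Omega\mathbb E_{\theta(t',F_j(t')\pm h_j)}\min\{N_u,z_2\}\,dt'.$$
The distribution of decoys on the right is the same for every $u$. We may therefore sum over $u$ and apply (4), which gives at most $32z_2/K$. So $\sum_{u:u_j\ne s_j}N_u<z_2$ except with probability $32/K$.

Outside these two events, the period ends before sample number $T_j+z_1+z_2<K^{14}h_j^{-2}\le T_{j+2}$. $\blacksquare$

### A.3 Proof of Theorem 1

We first show that sample $T_M$ is likely to be taken. Compare $\theta_{s,t}$ with $\theta(t,F_M(t)-h_M)$. Both are level-$M$ decoys, and the agent with $G_u(t)=F_M(t)$ has different best arms under them. The KL divergence over the first $T_M$ samples is at most $T_Mh_M^2/2\le K^{-14}$. By Pinsker's inequality and correctness, fewer than $T_M$ samples are taken with probability at most $2\delta+1/K$.

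Apply Lemma 3 to all even $j\le M-2$. With probability at least
$$1-2\delta-\frac1K-\frac{40MC^2}{K}\ge\frac23,$$
samples $T_2,T_4,\dots,T_{2\lfloor M/2\rfloor}$ exist and lie in different periods. This requires at least $M/2-2$ communication rounds. By averaging, the same holds for some fixed $(s,t)$.

It remains to choose $M=\Omega(\Lambda)$. We may assume that $\Lambda$ exceeds a large constant, since otherwise the claim is trivial for small $c_0$.

**Rank $r\ge3$.** In Version A, the $i$-th level of a block multiplies the height by $K^{-4i-3}$. Hence $h_M\ge K^{-7mq^2}$. The number of agents is at most $K^M/h_M\le K^{8mq^2}$, and $\gamma h_M/4\ge K^{-8mq^2}$. Let $U=\log_K\min\{V,1/\Delta\}$, and take
$$m=\min\{r-2,\lfloor U/8\rfloor\},\qquad q=\big\lfloor\sqrt{U/(8m)}\big\rfloor.$$
The constraints on rank, agents and gaps hold, and $M=mq=\Omega(\min\{U,\sqrt{rU}\})=\Omega(\Lambda)$.

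**Rank $2$.** In Version B, $h_1=K^{-7}$ and $h_j=h_{j-1}^2/K^4$ for $j\ge2$. Hence $h_M=K^{4-11\cdot2^{M-1}}$ and $\gamma h_M/4\ge K^{-6\cdot2^M}$. There are $K^M$ agents. Take
$$M=\Big\lfloor\min\Big\{\log_KV,\ \log_2\big(\tfrac16\log_K\Delta^{-1}\big)\Big\}\Big\rfloor=\Omega(\Lambda).$$

In both cases $M\le\log\Delta^{-1}$, as assumed. $\blacksquare$

## B Proofs for the Upper Bound

### B.1 Proof of Theorem 2

For a set $Y$ of vectors in the product feature space, let $\omega(Y)=\min_\lambda\max_{y\in Y}\|y\|^2_{A(\lambda)^{-1}}$. Given candidate sets, let $v$ range over tasks and $x,x'$ over $\mathcal B_v$, and define
$$D=\{\phi(x)-\phi(x')\},\qquad Y=\{\psi_v\otimes(\phi(x)-\phi(x'))\},$$
$$Y'=\{(\psi_v-\psi_{\bar v})\otimes(\phi(x)-\phi(x'))\}.$$

**Lemma 4 (Design Values).** *We have $\omega(Y)\le r\kappa\omega_0$ and $\rho^*\ge\omega_0/\Delta_{\min}^2$. If every candidate arm has gap at most $\varepsilon$, then*
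$$\omega_{\mathcal X}(D)\le\omega(Y)\le4\varepsilon^2\rho^*,$$
*and $\omega(Y')\le4b^{-2J}\varepsilon^2\rho^*$ for the partition $\mathcal P_J$.*

*Proof.* Let $\lambda_{\mathcal X}$ be the arm marginal of $\lambda$. Since $|\psi_u^\top\psi_v|\le1$,
$$(\psi_v\otimes w)^\top A(\lambda)(\psi_v\otimes w)\le w^\top A_{\mathcal X}(\lambda_{\mathcal X})w.$$
Use $\psi_v\otimes w$ as a test vector in the definition of the norm. Since $\|\psi_v\|=1$, this gives
$$\|y\|_{A_{\mathcal X}(\lambda_{\mathcal X})^{-1}}\le\|\psi_v\otimes y\|_{A(\lambda)^{-1}}.$$
This proves $\omega_{\mathcal X}(D)\le\omega(Y)$. Applied to a pair attaining $\Delta_{\min}$, it proves $\rho^*\ge\omega_0/\Delta_{\min}^2$.

Next, take the design attaining $\rho^*$. The triangle inequality through $x_{v,*}$ gives $\omega(Y)\le4\varepsilon^2\rho^*$.

Finally, under a product design $\pi\otimes\lambda'$, the norm of $\psi\otimes y$ is $\|\psi\|_*\|y\|_{A_{\mathcal X}(\lambda')^{-1}}$. Hence $\omega(Y)\le r\,\omega_{\mathcal X}(D)\le r\kappa\omega_0$ and $\omega(Y')\le b^{-2J}\omega_{\mathcal X}(D)$. $\blacksquare$

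All estimations in a phase have $i<i'\le i^*$, so each level is used by at most $p+2$ estimations. Let $\mathcal G$ be the event that they are all accurate. A union bound gives $\Pr[\mathcal G]\ge1-\delta/2$.

Define the *depth* of task $v$ as $\lfloor\log_b\Delta_v^{-1}\rfloor\le L_b$. The depth of a group is the largest depth of its tasks. A group is live if it contains a live task.

**Lemma 5 (One Phase).** *On $\mathcal G$, the following hold.*

1. *No best arm is removed, and $i+2\le i^*\le L_b+2$.*
2. *After a phase that is not a jump, every live group has depth at least $i^*$, and every chosen group has depth less than $i^*$.*
3. *If an estimation has design value $\omega$ and accuracy $\eta$, then $\omega/\eta^2=O(b^2\rho^*)$.*

*Proof.* Every pruning at level $i'$, joint or private, uses estimates with error at most $\varepsilon_{i'}/3$. It keeps the best arm and removes all arms with gap above $\varepsilon_{i'}$. It removes only arms with gap at least $\varepsilon_{i'}/6>\varepsilon_{i'+1}$.

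Thus a task that is live at level $i'$ has depth at least $i'$, and any other task has depth at most $i'$. A report $\iota$ is therefore at most the depth of its group. If $\iota<i+J$, that depth is at most $\iota+1$. This proves the first two claims.

For the third, Lemma 4 gives $O(\rho^*)$ in Step 2. It gives $O(b^2\rho^*)$ for each estimation in Step 3 or 5 that advances one level. The only other estimation is the first one in Step 5, when it is at level $i^*-\Gamma$. There
$$\varepsilon_{i^*-\Gamma}\ge b^{\Gamma-2}\Delta_{\min}\ge r\kappa\Delta_{\min}/b.$$
Hence $\omega(Y)/\varepsilon_{i^*-\Gamma}^2\le b^2\omega_0/\Delta_{\min}^2\le b^2\rho^*$. $\blacksquare$

**Lemma 6 (Number of Phases).** *With probability at least $1-\delta$, $\mathcal G$ holds and there are $O(P)$ phases.*

*Proof.* **Schedules (a) and (b).** Suppose that a phase starts with $N$ live groups. Call it *lucky* if it chooses one of the $\lceil N/b\rceil$ deepest, with ties broken in a fixed order. Given the past, it is unlucky with probability at most $(1-1/b)^{b^2}\le e^{-b}$.

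On $\mathcal G$, Lemma 5 shows that a lucky phase is either a jump or leaves fewer than $N/b$ live groups. Schedule (a) has no jumps, so it has at most $1+\log_bV$ lucky phases. If $r=1$, there are at most two groups and all are chosen, so there is only one phase.

For schedule (b), a volume comparison gives $|\mathcal P_J|\le(3\sqrt r\,b^J)^r\le b^{2rJ}$. So each value of $J$ has at most $1+2rJ$ lucky phases that are not jumps. It has at most $rJ$ jumps, because each starts below level $rJ^2$ and advances at least $J$ levels. The values of $J$ double, and the largest is at most $\max\{J_0,2\sqrt{L_b/r}\}$. There are therefore $O(rJ_0+\sqrt{rL_b})$ lucky phases.

In either schedule, let the integer $P_0$ be this bound on the lucky phases, and let $P_1=P_0+\lceil2b^{-1}\log(2/\delta)\rceil$. The probability that $P_1$ of the first $P_0+P_1$ phases are unlucky is at most
$$2^{P_0+P_1}e^{-bP_1}\le e^{-bP_1/2}\le\delta/2.$$
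Otherwise, on $\mathcal G$, there are fewer than $P_0+P_1=O(P)$ phases.

**Schedule (c).** We work on $\mathcal G$. Let $\tilde\psi_v=A_{\mathcal Z}^{-1/2}\psi_v\in\mathbb R^2$, so that $\|\tilde\psi_v\|\le\sqrt2$. For each unordered pair of arms there is $w\in\mathbb R^2$ such that $|f_v(x)-f_v(x')|=|\tilde\psi_v^\top w|$ for all $v$.

Let $w_v$ be this vector for the best two arms of task $v$, and call $z_v=\log_b(1/\|w_v\|)$ a *critical level*. There are at most $\binom n2$ critical levels. Since $\Delta_v\le\sqrt2\|w_v\|$, the depth of $v$ is at least $\lfloor z_v\rfloor-1$.

We claim that the live tasks with $z_v\le i-J-1$ lie in fewer than $25n^2$ groups. Fix $w_v=w$ and a unit vector $e\perp w$. Such a task has $\Delta_v\le\varepsilon_i$. Hence $\tilde\psi_v=\beta e+e'$, where $e'\perp e$, $\|e'\|\le\eta:=b^{-J-1}$ and $|\beta|\le\sqrt2$.

The matrix $A_{\mathcal Z}$ has trace $1$, so $A_{\mathcal Z}\preceq I$. Since $\|A_{\mathcal Z}^{1/2}\tilde\psi_v\|=1$, we get
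$$1-\eta\le|\beta|\,\|A_{\mathcal Z}^{1/2}e\|\le1+\eta.$$
In particular $\|A_{\mathcal Z}^{1/2}e\|\ge1/(2\sqrt2)$, and $|\beta|$ lies in a fixed interval of length at most $4\sqrt2\,\eta$. These tasks therefore lie in two rectangles of diameter at most $6\eta\le b^{-J}$. The heads serving one rectangle are $b^{-J}$-separated and lie in a disc of radius $2b^{-J}$, so there are at most $25$ of them. The total is at most $50\binom n2<25n^2$, as claimed.

Split the phases into *runs*, each ending at a phase that is not a jump, or at termination. In a run that starts at level $i_0$, every phase has $J-1\le i-i_0$. Thus a run has at most $1+\log_2(1+L_b)$ phases.

Consider the last phase of a run other than the final run. All its chosen groups finish, but some group remains live, so exactly $p=25n^2$ groups were chosen. By the claim, one of them contains a task with $z_v>i-J-1\ge i_0-2$. Its depth is less than $i^*$, so $z_v<i^*+1$.

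The interval $[i_0,i^*]$ of this run therefore meets $(z_v-1,z_v+2)$. The intervals of the runs have disjoint interiors and length at least $2$, so each critical level accounts for at most three runs. There are $O(n^2)$ runs. $\blacksquare$

*Proof of Theorem 2.* Work on the event of Lemma 6. Correctness follows from Lemma 5. There are at most $(p+2)(L_b+2)$ estimations, each involving at most $n^2V$ vectors. Lemmas 5 and 8 give the sample bound.

A phase uses at most $2+\min\{\Gamma+1,\ i^*-i\}$ rounds. The sum over phases is $O(\Gamma P)$. Since $i^*-i\ge2$, it is also at most $2(L_b+2)$. $\blacksquare$

### B.2 Proof of Corollary 1

Run $\mathtt{ScoutFC}$ with $b=\lfloor C^{1/10}\rfloor$ and confidence $\delta'=\min\{\delta,\ \omega_0\Delta^2/(8rnV)\}$. Choose the schedule with the best bound for $V$, $\Delta$ and the actual rank. For large $C_1$, we have $\Gamma=O(1)$, $J_0=1$, $p\le b^2$ and $\log(1/\delta')=O(b)$. Theorem 2 then gives $O(1+\min\{W,H_r(L)\})$ rounds.

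Since $\rho^*\ge\omega_0$ and $d\le rn$, the sample bound is $O(b^6\rho^*)\le C\rho^*/2$. So the algorithm is $C$-efficient in probability.

For efficiency in expectation, let an agent abort if she would exceed $4Crn/\Delta^2$ samples. This never happens on the success event, because $\rho^*\le4rn/\Delta^2$ by Lemma 7. Therefore
$$\mathbb E S_{\rm tot}\le\frac{C\rho^*}2+\delta'V\cdot\frac{4Crn}{\Delta^2}\le C\rho^*.$$

The lower bound is trivial for $r=1$. In the other stated cases, the quantity $\Lambda$ of Theorem 1 equals $\min\{W,H_r(L)\}$. $\blacksquare$

## C Technical Tools

**Lemma 7 (Kiefer and Wolfowitz, 1960).** *For finitely many vectors $a_i$ spanning a space of dimension $d$, there is a distribution $\lambda$ such that $\|a_j\|^2_{(\sum_i\lambda_ia_ia_i^\top)^{-1}}\le d$ for every $j$.*

**Lemma 8 (Estimation; see Fiez et al., 2019).** *In a linear model of dimension at most $d$, let a finite set $Y$ have optimal design value $\omega$. Then $O(\omega\eta^{-2}\log(2|Y|/\delta')+d)$ samples estimate $y^\top\theta^*$ to accuracy $\eta$ for all $y\in Y$, with probability at least $1-\delta'$.*

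*Proof.* The rounding theorem of Allen-Zhu et al. (2021) gives a universal constant $c_1$ with the following property. For every design $\lambda$ and integer $N\ge c_1d$, some multiset of at most $N$ arms has Gram matrix at least $\frac N2A(\lambda)$. For the optimal design, the least squares error in direction $y$ is then sub-Gaussian with variance proxy at most $2\omega/N$. A union bound over $Y$ completes the proof. $\blacksquare$

**Lemma 9 (Interpolation).** *Let $\theta$ lie on the segment $[\theta^-,\theta^+]$. Consider a randomized sequential experiment that takes a bounded number of samples with standard Gaussian noise. Let $\mu_k^\pm$ be the mean of its $k$-th sample under $\theta^\pm$, and suppose that $\sum_k(\mu_k^+-\mu_k^-)^2\le4$ on every path. Then every nonnegative function $Z$ of its seeds and observations satisfies*
$$\mathbb E_\theta Z\le2\,(\mathbb E_{\theta^-}Z+\mathbb E_{\theta^+}Z).$$

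*Proof.* Write $\theta=(1-\beta)\theta^-+\beta\theta^+$ and condition on the seeds. The likelihoods of a path satisfy
$$p_\theta=p_{\theta^-}^{1-\beta}\,p_{\theta^+}^{\beta}\exp\Big(\frac{\beta(1-\beta)}2\sum_k(\mu_k^+-\mu_k^-)^2\Big)\le e^{1/2}\,(p_{\theta^-}+p_{\theta^+}).$$
Multiply by $Z$ and integrate. $\blacksquare$
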